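# Key Recovery From a Trained Flow Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the encryption scheme of Wu, Du and Yuan, a flow model is trained on private data, and the features of the same data are rotated by a secret orthogonal matrix. We ask whether the trained weights give this key away. For a coupling layer with $p$ random quadratic features in dimension $m$, we prove an all-or-nothing transition that is one parameter wide. At $p=\binom m2+1$, the weights and the encrypted data almost surely determine the key up to two signs. For $p\le\binom m2$, with a well-specified model and a large sample, every estimate of the key has correlation tending to zero as $m$ grows. We also give a polynomial-time attack on flows with an affine last layer, and a security bound for arbitrary flows stored in finite precision.

## 1 Introduction

A trained model carries information about its training set. When the model is also part of a cipher applied to that set, this information can become information about the key.

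Wu, Du and Yuan (2020) consider a data provider who wants another party to learn from private records $s_1,\dots,s_n\in\mathbb R^m$. The provider trains a flow $f$ on the records, draws a secret orthogonal matrix $A$, and releases $f^{-1}(Af(s_i))$. The adversary is given $f$. Their main theorem bounds the advantage over guessing by the total variation distance between $n$ rotated features and $n$ Gaussian vectors.

The proof treats the features as independent samples given $f$. This is correct when $f$ is trained on other data. Their algorithm, however, trains $f$ on the records that it encrypts, and each trained parameter then imposes one equation on the features. The adversary can test a candidate key by decrypting with it and checking that the gradient of the loss vanishes. This raises a question: *how many parameters can a flow have before it reveals its own key?*

The key has $N=\binom m2$ degrees of freedom. One might expect $N/2$ equations to reveal half of it, as linear equations do for a Gaussian vector. We study a coupling layer in which parameters can be added one at a time, and find three facts.

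- **Recovery.** With $N+1$ parameters, only four candidate keys remain, for every data distribution with a density.
- **Secrecy.** With $N$ parameters or fewer, no adversary can find a matrix that is appreciably correlated with the key.
- **Quality is irrelevant.** On both sides of the threshold, a well-specified flow becomes perfect as $n\to\infty$.

Section 4 gives the precise statements and proofs. Section 5 treats other architectures, and shows that the total variation bound can fail completely when the flow is trained on the records it encrypts.

## 2 Related Work

Attacks on secret rotations typically use known plaintexts or asymmetry of the data distribution. The closest is the attack of Liu, Giannella and Kargupta (2006), which aligns the principal components of the ciphertext with those of an independent sample. Carlini et al. (2021) and Xiao, Suh and Devadas (2024) study the limits and guarantees of learnable encodings in general. The leak studied here needs no known plaintext, and it persists as the feature distribution becomes rotation invariant.

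Balle, Cherubin and Hayes (2022) and Haim et al. (2022) use stationarity equations to reconstruct training data, and our recovery test is their idea applied to a key. Iurada et al. (2025) give theoretical and empirical evidence that reconstruction from weights alone becomes possible when $p\gg mn$. Given the ciphertext, we obtain an exact threshold that does not grow with $n$, together with a converse for approximate recovery.

All-or-nothing transitions are known for sparse regression (Reeves, Xu and Zadik, 2019) and noiseless discrete channels (Niles-Weed and Zadik, 2021). We borrow the conditional second moment method from this line of work. Here both the signal and the exact observations are continuous, and the plain second moment diverges at $p=N$. Unplanted random equations on the sphere are studied by Montanari and Subag (2023).

It is a standard principle that one more generic measurement than the dimension identifies almost every point (see Rong, Wang and Xu, 2021). To use it, we must handle the dependence of the features on the measurements and determine exactly which rotations are undetectable.

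## 3 Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For matrices, let
$$\operatorname{corr}(B,B')=\frac{\langle B,B'\rangle}{\|B\|_F\|B'\|_F},$$
with value $0$ if either matrix vanishes. The letters $c,C$ denote positive absolute constants that may change between lines. Put
$$m=2d,\qquad N=\frac{m(m-1)}2,\qquad K=\frac{d(d+1)}2,\qquad D=dK .$$

### 3.1 Flow model

For $u\in\mathbb R^d$ let $\phi(u)=(uu^\top-I)/\sqrt2$, viewed in the Euclidean space $\mathbb R^K$ of symmetric matrices. Let $H_1,\dots,H_p\in\mathbb R^{d\times K}\cong\mathbb R^D$ be public, independent and standard Gaussian, and let $H\in\mathbb R^{p\times D}$ have them as rows. We use the additive coupling layer (Dinh, Krueger and Bengio, 2014)
$$f_\beta(u,v)=\Big(u,\ v-\sum_{j=1}^p\beta_jH_j\phi(u)\Big),\qquad \beta\in\mathbb R^p .$$
Its Jacobian determinant is $1$, so maximum likelihood training is least squares.

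### 3.2 Encryption algorithm and adversary

**Algorithm 1** (Wu, Du and Yuan, with the flow above). The input consists of independent records $s_1,\dots,s_n\sim\mathcal D$.

1. Find $\hat\beta$ minimizing $\sum_i|f_\beta(s_i)|^2$, and set $x_i=(u_i,w_i)=f_{\hat\beta}(s_i)$.
2. Draw $A$ uniformly from $O(m)$.
3. Release $f_{\hat\beta}^{-1}(Ax_i)$ for each $i$.

Let $X$ have columns $x_i$, and let $Y=AX$.

**Definition 1 (Strong adversary).** A strong adversary knows $\mathcal D$, the flow $(H,\hat\beta)$ and the released data, and is computationally unbounded. In particular it knows $Y$. Its output $\tilde A$ *succeeds with tolerance $\theta$* if it lies in the Frobenius ball in $O(m)$ with center $A$ and Haar measure $\theta$.

The normal equations of step 1 are
$$H\tau(X)=0,\qquad\text{where }\ \tau(X)=n^{-1/2}\sum_i w_i\phi(u_i)^\top\in\mathbb R^D. \tag{1}$$

### 3.3 Orthogonal matrices

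Equation (1) cannot detect the four matrices in $\Sigma=\{\operatorname{diag}(\pm I_d,\pm I_d)\}$. For $R\in O(m)$ with $d\times d$ blocks $R_{ij}$, define
$$a_i=\frac{\operatorname{tr}R_{ii}}d,\qquad t(R)=\frac{|a_1|+|a_2|}2,\qquad \zeta(R)=\sqrt{1-t(R)^2}.$$
The squared Frobenius distance from $R$ to $\Sigma$ is $4d(1-t)$. Call $R$ *aligned* if $a_1,a_2\ge0$. In that case the distance is attained at $I$. Every $R$ becomes aligned after left multiplication by an element of $\Sigma$.

**Lemma 1.** For uniform $R\in O(m)$, $m\ge4$, and $s,x\in[0,1]$,
$$\mathbb P(|\operatorname{tr}R|\ge sm)\le2(1-s^2)^{N/2},\qquad \mathbb P(\zeta(R)\le x)\le4x^N .$$

*Proof.* We use the monotonicity argument for minimal submanifolds of a sphere. Let $y=\operatorname{tr}R/m$. An orthonormal basis $(E_i)$ of the skew matrices satisfies $\sum_iE_i^2=-\frac{m-1}2I$, so the Laplacian of $y$ on $O(m)$ is $-Ny/m$. Also
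$$|\nabla y|^2=m^{-2}\|(R-R^\top)/2\|_F^2\le(1-y^2)/m.$$
Integration by parts gives $N\,\mathbb E[yF(y)]\le\mathbb E[F'(y)(1-y^2)]$ for nondecreasing Lipschitz $F$. For $s<1$, the choice $F(y)=\operatorname{sgn}(y)\big[(1-\min(|y|,s)^2)^{-N/2}-1\big]$ yields
$$(1-s^2)^{-N/2}\,\mathbb E\big[|y|\mathbf 1_{|y|\ge s}\big]\le\mathbb E|y|\le(\mathbb Ey^2)^{1/2}=1/m .$$
This proves the first claim for $1/m\le s<1$, and for $s=1$ by a limit. For $s<1/m$ the claimed bound exceeds $1$. The second claim follows by applying the first to $R$ and to $\operatorname{diag}(I,-I)R$. ∎

### 3.4 Third moments

Let $\mathcal T$ be the space of symmetric 3-tensors on $\mathbb R^m$. Define
$$h(x)_{ijk}=\frac{x_ix_jx_k-x_i\delta_{jk}-x_j\delta_{ik}-x_k\delta_{ij}}{\sqrt6},\qquad T(X)=n^{-1/2}\sum_i h(x_i).$$
For standard Gaussian $x$, the tensor $h(x)$ has mean zero and identity covariance on $\mathcal T$. Define $\Pi:\mathcal T\to\mathbb R^D$ by $(\Pi T)_{i,jk}=\sqrt3\,T_{ijk}$ for $i>d$ and $j,k\le d$, and put $\Pi_R=\Pi R^{\otimes3}$. Then
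$$\Pi\Pi^\top=I_D,\qquad \tau(RX)=\Pi_RT(X),\qquad \Pi_{SR}=\pm\Pi_R\quad(S\in\Sigma).$$

**Lemma 2.** Let $d\ge3$ and $\rho(R)=\langle\Pi_R,\Pi\rangle/D$. Then $|\rho-a_1^2a_2|\le3(1-a_1^2)/d$, and
$$1-|\rho|\ge(1-3/d)(1-t^2),\qquad 1-\rho^2\ge(1-3/d)(1-t^4).$$

*Proof.* We have $D\rho=\mathbb E\langle\Pi h(Rx),\Pi h(x)\rangle$. Wick's formula gives
$$d^2(d+1)\rho=\operatorname{tr}R_{22}\big[(\operatorname{tr}R_{11})^2+\operatorname{tr}(R_{11}^2)\big]+2\operatorname{tr}R_{11}\operatorname{tr}(R_{21}R_{12})+2\operatorname{tr}(R_{21}R_{11}R_{12}).$$
Now $\operatorname{tr}(R_{11}^2)=da_1^2+\operatorname{tr}((R_{11}-a_1I)^2)$. Each of $R_{11}-a_1I$, $R_{12}$ and $R_{21}$ has squared Frobenius norm at most $d(1-a_1^2)$. This proves the first claim.

The second follows because $1-a_1^2\le1-a_1^2|a_2|$ and $a_1^2|a_2|\le t^2$. For the third, apply the function $x(2-x)$, which is increasing and concave on $[0,1]$ and vanishes at $0$. ∎

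We also use the following result.

**Lemma 3** (Krahmer, Mendelson and Rauhut, 2014, Theorem 3.1 and Eq. (2.1)). Let $\mathcal M$ be a set of matrices with Frobenius norms at most $r_F$ and operator norms at most $r_o$. Let $\mathcal N(s)$ be its covering number in operator norm, and $\Gamma=\int_0^{r_o}\sqrt{\log\mathcal N(s)}\,ds$. For a standard Gaussian vector $\xi$ and $x>0$,
$$\sup_{M\in\mathcal M}\big||M\xi|^2-\|M\|_F^2\big|<C(\Gamma^2+\Gamma r_F+r_Fr_o)+x$$
except with probability at most $2\exp\big(-c\min\{x^2/(r_o(\Gamma+r_F))^2,\ x/r_o^2\}\big)$.

## 4 Main Theorem

We state the theorem, compare the trained flow with a simpler model in Section 4.1, and prove the two cases in Sections 4.2 and 4.3.

The model is *well specified* if $\mathcal D$ is the image of $\mathcal N(0,I_m)$ under $f_{\beta^*}^{-1}$ for a fixed $\beta^*$. Probabilities are over $H$, the records, the key and the adversary's randomness.

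**Theorem 1 (Main Theorem).**

**(a)** Let $m\ge1280$, $N<p<D$ and $n\ge m(m+1)/2$, and let $\mathcal D$ have a density. Almost surely,
$$\{g\in O(m):H\tau(g^\top Y)=0\}=A\Sigma .$$

**(b)** Let $m\ge m_0$, $1\le p\le N$ and $n\ge n_0(m)$, where $m_0$ is an absolute constant, and let the model be well specified. The output $\tilde A\in\mathbb R^{m\times m}$ of any strong adversary satisfies
$$\mathbb P\big(|\operatorname{corr}(\tilde A,A)|>q_m\big)\le e^{-cm},\qquad q_m=Cm^{-1/8}(\log m)^{1/4}.$$

At $p=N+1$, the adversary can therefore decrypt every record exactly with probability at least $1/4$. At $p=N$, even a small constant correlation with the key is exponentially unlikely. The restriction $p<D$ in (a) is needed: at $p=D$ we have $\tau(X)=0$, which is preserved by rotating the two halves separately.

Part (b) also protects the feature matrix.

**Corollary 1.** In the setting of (b), every estimate $\tilde X$ satisfies $\mathbb P(|\operatorname{corr}(\tilde X,X)|>2q_m)\le2e^{-cm}$.

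*Proof.* Since $\langle\tilde X,X\rangle=\langle Y\tilde X^\top,A\rangle$ and $\|Y\tilde X^\top\|_F\le\|X\|\|\tilde X\|_F$,
$$|\operatorname{corr}(\tilde X,X)|\le|\operatorname{corr}(Y\tilde X^\top,A)|\cdot\sqrt m\,\|X\|/\|X\|_F .$$
By least squares theory, the squared distance from $X$ to the Gaussian matrix $(f_{\beta^*}(s_i))_i$ is $\chi^2_p$. Hence $XX^\top/n\to I$, and the last factor tends to $1$, in probability. Enlarge $n_0$ if necessary. ∎

### 4.1 Reduction to a simple model

Let $P$ be the law of $(H,X,\Delta)$ in the well-specified model, where $\Delta=\sqrt n(\hat\beta-\beta^*)$. We compare it with a law $Q$ that draws the features first:

- $X$ is a standard Gaussian matrix;
- the rows of $H$ are independent standard Gaussian vectors in $\tau(X)^\perp$;
- $\Delta\sim\mathcal N(0,(HH^\top)^{-1})$.

Under both laws, $A$ is independent and uniform.

**Lemma 4.** If $p<D$ and $n\ge K$, then $P\ll Q$. If $p\le N$, $d$ is large and $n\ge n_0(m)$, then $P(dP/dQ>e^{Cd})\le e^{-cd}$.

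*Proof.* Condition on $u_1,\dots,u_n$, which have the same law under $P$ and $Q$. Define $\Phi:\mathbb R^D\to\mathbb R^{nd}$ by $\Phi B=n^{-1/2}(B\phi(u_i))_i$. It is almost surely injective, because the coordinates of $\phi$ are linearly independent polynomials. Write $w=(w_i)_i$, $\tau=\tau(X)=\Phi^\top w$ and $G=H\Phi^\top\Phi H^\top$.

Under $P$ and given $H$, the residual $w$ is standard Gaussian on $\ker(H\Phi^\top)$ and is independent of $\Delta\sim\mathcal N(0,G^{-1})$.

Let $F(H,w)$ be continuous with compact support in $\{\tau\ne0,\ \det G>0\}$. This set has full measure under both laws. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_p)$. For *independent* standard Gaussian $H$ and $w$, we evaluate
$$\lim_{\sigma\to0}(2\pi)^{p/2}\,\mathbb E\big[F\,\varphi_\sigma(H\Phi^\top w)\big]$$
in two ways. Given $H$, the argument of $\varphi_\sigma$ is $\mathcal N(0,G)$, so the limit is $\mathbb E_P[F(\det G)^{-1/2}]$. Given $w$, the argument is $\mathcal N(0,|\tau|^2I)$, so the limit is $\mathbb E_Q[F|\tau|^{-p}]$. Including the ratio of the two densities of $\Delta$, we obtain
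$$\frac{dP}{dQ}=\frac{\det G}{|\tau|^p\det(HH^\top)^{1/2}}\exp\Big(-\frac12\Delta^\top(G-HH^\top)\Delta\Big).$$

Now let $n\to\infty$ under $P$. Then $\Phi^\top\Phi\to I$, and $\Delta$ is bounded in probability. By the AM–GM inequality,
$$\frac{dP}{dQ}=(1+o_P(1))\frac{\det(HH^\top)^{1/2}}{|\tau|^p}\le(1+o_P(1))\Big(\frac{\|H\|_F^2}{p|\tau|^2}\Big)^{p/2}.$$
Here $\|H\|_F^2\sim\chi^2_{pD}$. The vector $\tau$ is conditionally Gaussian, with covariance tending to the projection onto $\ker H$, so $|\tau|^2\to\chi^2_{D-p}$ in law. Since $p/D\le4/d$, chi-square tail bounds give
$$\|H\|_F^2\le pD(1+1/d),\qquad|\tau|^2\ge D(1-5/d)$$
except with probability $e^{-cd}+o(1)$. As $p\le2d^2$, the claim follows. ∎

The relative entropy of the learned feature distribution with respect to $\mathcal N(0,I_m)$ is $|H^\top\Delta|^2/(2n)$, and $|H^\top\Delta|^2\to\chi^2_p$ in law. So the flow becomes perfect on both sides of the threshold, as claimed in the introduction.

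### 4.2 Proof of the recovery case

The proof consists of two dimension counts. All sets involved are semialgebraic, so dimensions add along fibers and do not increase under projection.

*Proof of Theorem 1(a).* The law of $H$ and the records is absolutely continuous with respect to the well-specified law with $\beta^*=0$. By Lemma 4, it suffices to work under $Q$.

**Step 1.** *For almost every $T\in\mathcal T$, there are no $R\notin\Sigma$ and $\mu\in\mathbb R$ with $\Pi_RT=\mu\Pi T$.*

We may take $R$ aligned and different from $I$. For fixed $(R,\mu)$, the solutions $T$ have codimension $k=\operatorname{rank}(\Pi_R-\mu\Pi)$. The pairs $(R,\mu)$ form a set of dimension $N+1$, so those with $k>N+1$ contribute a null set of tensors.

Suppose $k\le N+1$. Then $(R^{\otimes3})^\top$ acts as the scalar $\mu$ on a subspace of $\operatorname{range}\Pi^\top$ of dimension $D-k>0$. Hence $\mu=\pm1$, and for every $j\ge0$,
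$$|\rho(R^j)-\mu^j|\le2k/D\le8/d .$$
Lemma 2 gives $\rho(R)\ge-3/d$, so $\mu=1$. Since $d\ge640$, it also gives $t(R^j)\ge0.99$, and then
$$1.9\,(1-t(R^j))\le1-\rho(R^j)\le8/d. \tag{2}$$

Thus every power $R^j$ is within Frobenius distance $r_0=\sqrt{32/1.9}<\sqrt{17}$ of $\Sigma$. Distinct elements of $\Sigma$ are at least $2\sqrt d>3r_0$ apart, and $\|R^{j+1}-R^j\|_F=\|R-I\|_F\le r_0$. By induction, $\|R^j-I\|_F\le r_0$ for all $j$.

The averages of the powers of $R$ converge to the projection onto $\ker(R-I)$. Hence $\operatorname{rank}(R-I)\le r_0^2<17$. So $R$ is a product of at most $16$ reflections, and lies in a set of dimension at most $16(m-1)<32d$. On the other hand, (2) gives
$$k\ge\frac{\|\Pi_R-\Pi\|_F^2}{\|\Pi_R-\Pi\|^2}\ge\frac{2D(1-\rho(R))}{9\|R-I\|_F^2}\ge\frac{3.8D}{36d}>\frac{d^2}{20}\ge32d .$$
These pairs also contribute a null set, which proves Step 1.

**Step 2.** The derivative of $h$ at $x$ in direction $y$ is a fixed nonzero multiple of the symmetrization of $y\otimes(xx^\top-I)$. For $n\ge m(m+1)/2$, the matrices $x_ix_i^\top-I$ almost surely span the symmetric matrices. So $X\mapsto T(X)$ is a submersion almost everywhere, and $T(X)$ has a density. By Step 1, almost surely $\tau(RX)\notin\operatorname{span}\tau(X)$ for all $R\notin\Sigma$.

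Fix such an $X$. For each $R\notin\Sigma$, the equation $H\tau(RX)=0$ has codimension $p$ in the space $(\tau(X)^\perp)^p$, on which $H$ has a density. Since $p>N$, almost surely no such $R$ satisfies it. Every $R\in\Sigma$ does. Substituting $R=g^\top A$ completes the proof. ∎

### 4.3 Proof of the secrecy case

The intuition is that $\tau(RX)$ is cubic in $R$, so it loses correlation with $\tau(X)$ faster than $R$ loses correlation with $I$. Keys near the true one are therefore not much better at passing the test (1), and distant keys outnumber them. We first make the loss of correlation uniform in $R$.

Let $\varepsilon=C_1d^{-1/2}\log d$, for a large absolute constant $C_1$. Call $X$ *good* if $|T(X)|\le d^2$ and, for all $R\in O(m)$,
$$|\tau(RX)|\ge1,\qquad\sin^2\angle\big(\tau(RX),\tau(X)\big)\ge(1-\varepsilon)(1-t(R)^4). \tag{3}$$

**Lemma 5.** For large $d$ and $n\ge n_0(m)$, we have $Q(X\text{ is not good})\le e^{-d\log^2d}$.

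*Proof.* It suffices to treat aligned $R\ne I$. Write $R=I+rV$ with $\|V\|_F=1$, so that $r^2=4d(1-t)$. Put
$$Z_R=(R^{\otimes3}-I)/r=V\otimes R\otimes R+I\otimes V\otimes R+I\otimes I\otimes V .$$
Let $\mathcal M$ consist of all matrices $\alpha\Pi Z_R+\alpha'\Pi/\sqrt d$ with $\alpha^2+\alpha'^2=1$. They satisfy $\|M\|\le4$ and $\|M\|_F\le Cd$.

The Gram matrix of $\Pi Z_R$ and $\Pi/\sqrt d$ has trace $O(d^2)$. By Lemma 2, its determinant is $D^2(1-\rho^2)/(r^2d)\ge cd^4$. Hence $\|M\|_F^2\ge cd^2$ on $\mathcal M$.

Using $r\|V\|\le2$, we have
$$\|Z_R-Z_{R'}\|\le3\|V-V'\|+3\|V\|\|R-R'\|\le9\|V-V'\|+3|r-r'|.$$
For $s\le1$, the logarithm of the covering number of the Frobenius unit ball, in operator norm at radius $s$, is at most
$$\min\{m^2\log(3/s),\ Cm/s^2\}.$$
The first bound is volumetric. The second is the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986), which gives $C(\mathbb E\|\Xi\|)^2/s^2$ for a standard Gaussian $m\times m$ matrix $\Xi$. The scalars $r,\alpha,\alpha'$ add $O(\log(m/s))$. Splitting the entropy integral at $m^{-1/2}$ gives $\Gamma\le C\sqrt d\log d$.

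By Lemma 3, a standard Gaussian $T\in\mathcal T$ satisfies
$$\sup_{M\in\mathcal M}\big||MT|^2-\|M\|_F^2\big|<Cd^{3/2}\log d,\qquad|T|<d^2$$
except with probability $e^{-2d\log^2d}$. The second condition uses $\dim\mathcal T=O(d^3)$. These conditions define an open set. By the central limit theorem, for large $n$ they hold for $T=T(X)$ except with probability $e^{-d\log^2d}$.

On this event, $|MT|^2=(1+O(d^{-1/2}\log d))\|M\|_F^2$, uniformly over $R$ and $M\in\operatorname{span}(\Pi_R,\Pi)$. In particular $|\Pi_RT|\ge1$, and
$$\sin^2\angle(\Pi_RT,\Pi T)=\min_\mu\frac{|(\Pi_R-\mu\Pi)T|^2}{|\Pi_RT|^2}\ge\big(1-O(d^{-1/2}\log d)\big)(1-\rho^2).$$
Lemma 2 now gives (3). ∎

*Proof of Theorem 1(b).* We first work under $Q$. There the adversary can generate $\Delta$ from $H$, and extra rows of $H$ can only help it. So we may assume that $p=N$ and that $\tilde A$ is a deterministic function of $(H,Y)$. Put $\kappa=\langle\tilde A,A\rangle/m$ and $q=(18\varepsilon)^{1/4}$. For every such function with $\|\tilde A\|_F\le\sqrt m$, we show that
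$$Q(|\kappa|>q)\le2e^{-d\log^2d}. \tag{4}$$

**Step 1: smoothing.** For a candidate key $g$, let $e_g=\tau(g^\top Y)/|\tau(g^\top Y)|$. Set $H^\sigma=H+\sigma ze_A^\top$, with $z\sim\mathcal N(0,I_N)$ independent of everything else.

It suffices to prove (4) for adversaries that receive $(H^\sigma,Y)$, for all sufficiently small $\sigma>0$. Indeed, Fatou's lemma then gives (4) for continuous $\tilde A$. Every measurable $\tilde A$ is an almost sure limit of continuous maps into the same ball, so a second use of Fatou's lemma gives (4) in general.

Given $Y$, the key is uniform. Given also $A=g$, the rows of $H^\sigma$ are independent with law $\mathcal N(0,I-(1-\sigma^2)e_ge_g^\top)$. Let $L_g$ be the density of $H^\sigma$ relative to the standard Gaussian law $\gamma$. A Gaussian integral gives
$$\mathbb E_\gamma[L_gL_{g'}]=\big(1-(1-\sigma^2)^2\langle e_g,e_{g'}\rangle^2\big)^{-N/2}. \tag{5}$$

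**Step 2: isolating the key.** The average of (5) over $g,g'$ diverges as $\sigma\to0$, so we truncate. Put $\eta=e^{-3d^2}$ and take $\sigma<\eta^2$. Let $\chi_g$ be the indicator that

1. $g^\top Y$ is good;
2. $|H^\sigma e_g|\le2\sigma\sqrt N$;
3. $|H^\sigma e_{g'}|>2\sigma\sqrt N$ whenever $\sigma/\eta\le\zeta(g'^\top g)\le\eta$.

We claim that
$$Q(\chi_A=0)\le e^{-d\log^2d}+e^{-cd^2}. \tag{6}$$

Fix a good $X$ and write $e(R)=\tau(RX)/|\tau(RX)|$. Since $|T(X)|\le d^2$ and $|\tau(RX)|\ge1$, Taylor's formula gives, for skew $E$,
$$e(\exp E)=e(I)+JE+O(d^4\|E\|_F^2),$$
where $J$ is linear with range in $e(I)^\perp$. Letting $E\to0$ in (3) shows that $|JE|\ge\|E\|_F/\sqrt m$.

The restriction of $H$ to the range of $J$ is therefore an $N\times N$ standard Gaussian matrix. Its least singular value is below $x$ with probability at most $N^{3/2}x$, because some row must then lie within $x\sqrt N$ of the span of the others. So, except with probability $e^{-cd^2}$, this singular value is at least $e^{-d^2}$, and also $\|H\|\le d^2$ and $|z|\le2\sqrt N$. On this event condition 2 holds for $g=A$.

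An aligned $R$ with $\zeta=\zeta(R)\le\eta$ equals $\exp E$ for some skew $E$ with $\sqrt m\,\zeta\le\|E\|_F\le3\sqrt m\,\zeta$. Since $He(I)=0$,
$$|He(R)|\ge e^{-d^2}\zeta-Cd^7\zeta^2\ge\tfrac12e^{-d^2}\zeta .$$
For $\zeta\ge\sigma/\eta$ this exceeds $4\sigma\sqrt N$, while $\|H^\sigma-H\|\le2\sigma\sqrt N$. Aligning $R$ changes only the sign of $e(R)$. Thus condition 3 holds as well, and (6) follows.

**Step 3: second moment.** Write $t$ and $\zeta$ for their values at $g'^\top g$. Conditions 2 and 3 imply that $\chi_g\chi_{g'}=0$ when $\zeta\in[\sigma/\eta,\eta]$. When $g^\top Y$ is good, (3) gives
$$1-(1-\sigma^2)^2\langle e_g,e_{g'}\rangle^2\ge\max\{(1-\varepsilon)(1-t^4),\sigma^2\}\ge(1-\varepsilon)(1+t^2)\max(\zeta,\sigma/2)^2 .$$

Let $k$ be even. We apply Cauchy–Schwarz, first in the $k$-th tensor power of $\mathbb R^{m\times m}$ and then to $\mathbb E_\gamma$. Since $|\langle g,g'\rangle|/m\le t$,
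$$
\begin{aligned}
\mathbb E[\chi_A\kappa^k\mid Y]^2&\le\mathbb E_\gamma\Big|\int\chi_gL_g\,(g/\sqrt m)^{\otimes k}dg\Big|^2\le\iint t^k\,\mathbb E_\gamma[\chi_g\chi_{g'}L_gL_{g'}]\,dg\,dg'\\
&\le(1-\varepsilon)^{-N/2}\cdot\sup_{0\le t\le1}\frac{t^k}{(1+t^2)^{N/2}}\cdot\int\max(\zeta(R),\sigma/2)^{-N}\,\mathbf 1_{\zeta(R)\notin[\sigma/\eta,\eta]}\,dR ,
\end{aligned}
$$
where all integrals are with respect to Haar probability measure.

Since $1+t^2\ge e^{t^2/2}$ on $[0,1]$, the supremum is at most $(2k/(eN))^{k/2}$. For $0<x_0<x_1\le1$, Lemma 1 and integration by parts give
$$\int\max(\zeta,x_0)^{-N}\mathbf 1_{\zeta\le x_1}\,dR\le4+4N\log(x_1/x_0).$$
Apply this with $(x_0,x_1)=(\sigma/2,\sigma/\eta)$ and with $(\eta,1)$. The last integral above is then at most $8+8N\log(2/\eta)=O(d^4)$, uniformly in $\sigma$. For large $d$ we conclude that
$$\mathbb E[\chi_A\kappa^k]\le e^{\varepsilon N}\big(2k/(eN)\big)^{k/4}.$$

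Choose an even $k\in[8\varepsilon N,9\varepsilon N]$. Markov's inequality gives
$$Q(\chi_A=1,\ |\kappa|>q)\le e^{\varepsilon N-k/4}\le e^{-\varepsilon N}.$$
Together with (6), this proves (4).

**Step 4: the trained flow.** Normalize the adversary's output so that $\kappa=\operatorname{corr}(\tilde A,A)$. By Lemma 4 and (4),
$$P(|\kappa|>q)\le e^{-cd}+2e^{Cd-d\log^2d}.$$
For large $m$ this is at most $e^{-cm}$, after decreasing $c$. ∎

## 5 Applications

We now turn to flows other than the single layer of Section 3.1.

### 5.1 Fitting the last layer of a deep flow

Suppose that the coupling layer is fitted on top of a smooth flow $f_0$, chosen from a countable family by any data-dependent rule. Networks with floating-point weights form such a family. Theorem 1(a) holds for each fixed $f_0$, because $f_0(s_i)$ has a density. A countable union of null sets is null, so it also holds for the chosen $f_0$.

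### 5.2 An efficient attack under weight decay

Let $f(s)=Wf_0(s)+b$, where $f_0$ is any flow and may be trained jointly with $(W,b)$. Suppose that $(W,b)$ is a stationary point of
$$\frac12\sum_i|Wf_0(s_i)+b|^2-(n+\nu)\log|\det W|+\frac\lambda2\big(\|W\|_F^2+|b|^2\big),$$
with public $\lambda>0$ and $\nu\ge0$. The case $\nu=0$ is maximum likelihood with weight decay. Call $b$ *cyclic* for $M$ if $b,Mb,\dots,M^{m-1}b$ span $\mathbb R^m$.

**Proposition 1.** If $b$ is cyclic for $WW^\top$, then $A$ can be computed exactly from $(W,b,Y)$ in polynomially many arithmetic operations. If $f_0$ is the identity, $n\ge m$ and $\mathcal D$ has a density, this condition holds almost surely.

*Proof.* The stationarity equations give
$$\sum_ix_i=-\lambda b,\qquad XX^\top=M:=(n+\nu)I-\lambda WW^\top-\lambda bb^\top .$$
The adversary therefore knows $M^jb$ for every $j$. It also knows $AM^jb=-\lambda^{-1}(YY^\top)^jY\mathbf 1$. The vectors $M^jb$ span the same space as the vectors $(WW^\top)^jb$, so a linear system determines $A$.

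If $f_0$ is the identity, put $\bar s=\sum_is_i/(n+\lambda)$. Then $b=-W\bar s$ and
$$W^\top W=(n+\nu)\Big(\sum_is_is_i^\top-(n+\lambda)\bar s\bar s^\top+\lambda I\Big)^{-1}. \tag{7}$$
Thus $b$ is cyclic for $WW^\top$ exactly when $\bar s$ is cyclic for $\sum_is_is_i^\top$. This is the nonvanishing of a polynomial in the records. The polynomial is nonzero when $s_i$ is $i$ times the $i$-th basis vector for $i\le m$, and $s_i=0$ otherwise. ∎

This is the covariance alignment of Liu, Giannella and Kargupta, with the weights supplying the exact sample moments.

It also shows that the bound of Wu, Du and Yuan needs an independence assumption. Take $f_0$ to be the identity and $\mathcal D=\mathcal N(0,I_m)$, fix $n\ge m$, and let $\nu=\lambda\to\infty$. By (7), $WW^\top\to I$ and $b\to0$. So the total variation term
$$\delta\big(\mathcal N(0,I)^n,\ \mathcal N(Ab,AWW^\top A^\top)^n\big)$$
tends to $0$. Yet the key is recovered with probability $1$ for every $\lambda$.

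### 5.3 Flows stored in finite precision

The usual description-length union bound, in the spirit of Shannon's (1949) redundancy argument, gives a guarantee that does allow training on the same records. Let $\pi$ be the density of $\mathcal D$, and let $\pi_f$ be the density of $f^{-1}(x)$ for standard Gaussian $x$. The quantity $\Lambda=\sum_i\log_2(\pi(s_i)/\pi_f(s_i))$ measures how much worse than the true density the flow fits the records.

**Proposition 2.** Suppose that training selects $f$, by any rule, from a fixed list of at most $2^B$ flows. For every $L$, any strong adversary succeeds with tolerance $\theta$ with probability at most
$$2^{B+L}\theta+\mathbb P(\Lambda>L).$$

*Proof.* Fix $f$ in the list. Consider the event that $f$ is selected, $\Lambda\le L$, and the adversary succeeds. On it, $\prod_i\pi(s_i)\le2^L\prod_i\pi_f(s_i)$. Its probability is therefore at most $2^L$ times the success probability of the same adversary when it is given $f$ and the records are drawn from $\pi_f$. In that experiment $X$ is Gaussian, so $Y$ is independent of $A$ and the success probability is at most $\theta$. Sum over the list. ∎

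By Lemma 1, an orthogonal estimate with correlation at least $q$ corresponds to $\theta\le2(1-q^2)^{N/2}$. So if $B=o(m^2)$ and $\Lambda\le o(m^2)$ with high probability, no such estimate achieves constant correlation, whatever the architecture or optimizer.

## 6 Conclusion

A flow trained on the records it encrypts can reveal the key even when it is nearly perfect. For the random quadratic coupling layer, the transition from secrecy to exact recovery occurs between $\binom m2$ and $\binom m2+1$ parameters.

The recovery results assume exact stationarity and exact arithmetic, and Theorem 1(a) gives no efficient algorithm. Theorem 1(b) does not quantify $m_0$ or $n_0(m)$. We have not analyzed or tested the Glow networks used by Wu, Du and Yuan, and locating the threshold for such networks remains open.
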